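\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\fS}{\mathcal{S}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\fU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\adv}{\mathrm{Adv}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of the Global Optimality of Softmax Off-Policy\\
Actor Critic under State Distribution Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Zhang, Tachet des Combes, and Laroche that tabular softmax off-policy actor critic with a decaying KL regularizer approaches optimality without any correction of its state distribution. We treat the algorithm as approximate value iteration along a sample path. The only probabilistic tool is the Azuma--Hoeffding inequality, and the argument uses no stationary distribution, mixing time, Moreau envelope, or regularized objective. It also proves more. The same order of suboptimality holds for all late iterates at once, the failure probability decays faster than any power of the time, and the behavior policy need not be Lipschitz continuous. Finally, the new proof avoids an inequality in the original one that we show to be false in general.
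\end{abstract}

\section{Introduction}

Actor critic methods improve a policy with the help of a value function that is learned at the same time \citep{konda1999,sutton2000}. In their off-policy form \citep{degris2012}, the data come from a separate behavior policy, so states are not visited with the frequencies that the policy gradient calls for. Large scale implementations commonly leave this mismatch uncorrected \citep{espeholt2018}, and their expected update is then not a gradient.

For tabular softmax policies, \citet{agarwal2021} and \citet{mei2020} show that exact gradient ascent reaches an optimal policy, and \citet{laroche2021} show that exact updates tolerate the mismatch. \citet{zhang2022} treat the sampled algorithm, which follows a single trajectory and uses a learned critic and a KL regularizer with decaying weight $\lambda_t$. Their main theorem, titled ``Optimality of the actor'', states that an iterate $k$ drawn uniformly from the second half of the run is $\fO(\lambda_k)$-optimal, up to a polynomially small failure probability.\footnote{We follow the revised arXiv version of \citet{zhang2022}, in which the algorithm has no projections.}

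Their proof has three layers. The first is a general stochastic approximation theorem, which splits the drift of a Moreau envelope into eleven terms and relies on uniform mixing and an auxiliary Markov chain. The second uses another auxiliary chain to argue that the gradient of a regularized objective becomes small. The third converts small gradients into near optimality through a theorem of \citet{agarwal2021}.

In this work, we replace all three layers. Once the current state is given, the sampling noise of both updates is a martingale difference. Hence all we need from the trajectory is that it visits each state action pair a constant fraction of the time. The critic then contracts in the maximum norm. The actor obeys two inequalities: the logit of an action that is played too rarely must rise, and no state value can fall quickly. The first confines the logits to a small box. A confined logit cannot rise for long, so the advantage of each action is $\fO(\lambda_t)$ at frequent moments. By the second inequality, these moments add up to a step of value iteration.

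The result is Theorem~\ref{thm actor}, which contains the theorem of \citet{zhang2022} for their whole range of parameters. We use none of their lemmas. Their general stochastic approximation theorem and their results on soft actor critic are not needed, and we do not reprove them.

\section{Background}

Throughout, $\norm{\cdot}$ is the maximum norm, $\ind$ is the indicator function, and time indices are integers. We work with a Markov Decision Process (MDP) that has finite state and action spaces $\fS$ and $\fA$, rewards $|r(s,a)|\le r_{max}$, transition probabilities $p(s'|s,a)$, a discount $\gamma\in[0,1)$, and an arbitrary initial distribution $p_0$. Put $n\doteq|\fA|$. A policy $\pi$ with state transition matrix $P_\pi$ and expected reward vector $r_\pi$ has values and advantages
\begin{gather*}
v_\pi\doteq(I-\gamma P_\pi)^{-1}r_\pi,\qquad
q_\pi(s,a)\doteq r(s,a)+\gamma\sum_{s'}p(s'|s,a)v_\pi(s'),\\
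\adv_\pi(s,a)\doteq q_\pi(s,a)-v_\pi(s),
\end{gather*}
so that $\sum_a\pi(a|s)\adv_\pi(s,a)=0$. Its performance is $J(\pi;p_0)\doteq\sum_s p_0(s)v_\pi(s)$. Every optimal policy $\pi_*$ has the same value $v_*$, which satisfies $v_*\ge v_\pi$ for all $\pi$. The gaps $\Delta(s,a)\doteq-\adv_{\pi_*}(s,a)$ are nonnegative, and each state has an action with zero gap.

The softmax policy with logits $\theta\in\R^{\fS\times\fA}$ is $\pi_\theta(a|s)\doteq e^{\theta(s,a)}/\sum_b e^{\theta(s,b)}$. Its first and second derivatives are bounded. The same is therefore true of $\theta\mapsto v_{\pi_\theta}$ and $\theta\mapsto q_{\pi_\theta}$, because $v_\pi$ is a rational function of $\pi$ with no pole on the compact set of policies. Differentiating $v_\pi(s)=\sum_a\pi(a|s)q_\pi(s,a)$ gives the policy gradient formula \citep{sutton2000}
\begin{equation}\label{eq pg}
\frac{\partial v_{\pi_\theta}(s)}{\partial\theta(s',a)}
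=G_\theta(s,s')\,\pi_\theta(a|s')\,\adv_{\pi_\theta}(s',a),
\qquad G_\theta\doteq(I-\gamma P_{\pi_\theta})^{-1}.
\end{equation}
The entries of $G_\theta$ lie in $[0,\frac1{1-\gamma}]$.

The Azuma--Hoeffding inequality \citep{hoeffding1963,azuma1967} states that if $\xi_k$ are martingale differences with deterministic bounds $|\xi_k|\le c_k$, then for $i\le j$ and $\tau>0$,
\[
\Pr\Bigg(\Big|\sum_{k=i}^{j-1}\xi_k\Big|>\tau\Big(\sum_{k=i}^{j-1}c_k^2\Big)^{1/2}\Bigg)\le2e^{-\tau^2/2}.
\]
We say that an event indexed by $t$ holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $\fO(t^{-N})$ for every $N>0$. Taking $\tau=\log t$ and a union bound shows that w.o.p.
\begin{equation}\label{eq azuma}
\Big|\sum_{k=i}^{j-1}\xi_k\Big|\le\Big(\sum_{k=i}^{j-1}c_k^2\Big)^{1/2}\log t
\qquad\text{for all }0\le i\le j\le t.
\end{equation}

\section{Off-Policy Actor Critic with Decaying KL Regularization}\label{sec opac}

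We now recall the algorithm of \citet{zhang2022}. It starts from fixed $\theta_0$ and $q_0$ and from $S_0\sim p_0$. We abbreviate $\pi_k\doteq\pi_{\theta_k}$, $v_k\doteq v_{\pi_k}$, and $\adv_k\doteq\adv_{\pi_k}$, whereas $q_k$ always denotes the learned critic. At step $k$, the algorithm draws $A_k$ from a behavior policy $\mu_{\theta_k}(\cdot|S_k)$, observes $S_{k+1}\sim p(\cdot|S_k,A_k)$, and sets
\begin{align*}
\delta_k&\doteq r(S_k,A_k)+\gamma\sum_{a}\pi_k(a|S_{k+1})q_k(S_{k+1},a)-q_k(S_k,A_k),\\
q_{k+1}(s,a)&\doteq q_k(s,a)+\alpha_k\,\ind_{(S_k,A_k)=(s,a)}\,\delta_k,\\
\theta_{k+1}&\doteq\theta_k+\beta_k\Big(\rho_k\,q_k(S_k,A_k)\nabla\log\pi_{\theta_k}(A_k|S_k)
-\lambda_k\nabla\KL\big(\fU_\fA\,\|\,\pi_{\theta_k}(\cdot|S_k)\big)\Big).
\end{align*}
Here $\rho_k\doteq\pi_k(A_k|S_k)/\mu_{\theta_k}(A_k|S_k)$, and $\fU_\fA$ is the uniform distribution on $\fA$. In coordinates, the increment $\theta_{k+1}(s,a)-\theta_k(s,a)$ equals
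\begin{equation}\label{eq actor}
\beta_k\ind_{S_k=s}\Big(\rho_k\,q_k(s,A_k)\big(\ind_{A_k=a}-\pi_k(a|s)\big)
+\lambda_k\big(\tfrac1n-\pi_k(a|s)\big)\Big).
\end{equation}
We write $\fF_k$ for the $\sigma$-algebra generated by $S_0,A_0,\dots,A_{k-1},S_k$. It determines $\theta_k$ and $q_k$.

We keep three of the four assumptions of \citet{zhang2022} and drop the fourth, which is the Lipschitz continuity of $\theta\mapsto\mu_\theta$.

\begin{assumption}[Three timescales]\label{assu timescales}
For constants $\alpha>\beta>0$, $\lambda>0$, $t_0>0$, $\frac12<\epsilon_\alpha<\epsilon_\beta\le1$, and $\epsilon_\lambda>0$,
\[
\alpha_k=\alpha(k+t_0)^{-\epsilon_\alpha},\qquad
\beta_k=\beta(k+t_0)^{-\epsilon_\beta},\qquad
\lambda_k=\lambda(k+t_0)^{-\epsilon_\lambda}.
\]
\end{assumption}

\begin{assumption}[Learning rates]\label{assu rates}
The exponents obey $2(1-\epsilon_\beta)<\min\{2(\epsilon_\beta-\epsilon_\alpha),\epsilon_\alpha\}$ and $\epsilon_\lambda<(1-\epsilon_\beta)/2$.
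\end{assumption}

\begin{assumption}[Uniform ergodicity]\label{assu ergodic}
Every policy in the closure of $\{\mu_\theta:\theta\in\R^{\fS\times\fA}\}$ induces an ergodic chain and gives positive probability to every action in every state.
\end{assumption}

From now on, bounds written with $\fO(\cdot)$ or $o(\cdot)$ are deterministic. They may depend on the MDP, the family $\{\mu_\theta\}$, the constants above, and $\theta_0,q_0$, and they are uniform in the sample path and in all time indices. The same applies to the threshold implicit in ``for large $t$''.

We record three immediate consequences. First, $1-\epsilon_\beta<\epsilon_\beta-\epsilon_\alpha$, $\epsilon_\alpha>\frac12$, and $0<2\epsilon_\lambda<1-\epsilon_\beta$ give
\begin{equation}\label{eq exponents}
\tfrac34<\epsilon_\beta<1,\qquad \epsilon_\lambda<\tfrac18,\qquad \epsilon_\lambda<\epsilon_\beta-\epsilon_\alpha.
\end{equation}
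In particular, for $t/2\le k\le t$, each of $\alpha_k,\beta_k,\lambda_k$ lies between its value at $t$ and twice that value.

Second, compactness of the closure gives $\mu_{min}\doteq\inf_{\theta,s,a}\mu_\theta(a|s)>0$. Ergodicity implies that the \emph{transition graph}, which has an edge $s\to s'$ when $p(s'|s,a)>0$ for some $a$, is strongly connected.

Third, as \citet{zhang2022} also observe, the critic is bounded. If $\alpha_k\le1$, its update is a convex combination, and so $\norm{q_{k+1}}\le\max\{\norm{q_k},r_{max}/(1-\gamma)\}$. Only finitely many $\alpha_k$ exceed $1$. Together with $\rho_k\le1/\mu_{min}$ and \eqref{eq actor}, this gives
\begin{equation}\label{eq bounded}
\norm{q_k}=\fO(1),\qquad\norm{\theta_{k+1}-\theta_k}=\fO(\beta_k).
\end{equation}

\subsection{Convergence of the Critic}

The next lemma is our substitute for mixing.

\begin{lemma}[Regular visits]\label{lem visits}
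Let Assumption~\ref{assu ergodic} hold and put $m\doteq\lceil t^{1/3}\rceil$. There is a constant $\kappa>0$, depending only on $p$ and $\mu_{min}$, such that w.o.p.\ any $m$ consecutive steps in $[0,t]$ contain at least $\kappa m$ visits to every state action pair.
\end{lemma}

\noindent Section~\ref{sec proof visits} contains the proof. Each such block of steps contracts the error of the critic, which yields all the accuracy that the actor requires.

\begin{proposition}[Convergence of the critic]\label{prop critic}
Under Assumptions~\ref{assu timescales}--\ref{assu ergodic}, w.o.p.
\[
\norm{q_t-q_{\pi_t}}\le\frac{\lambda_t}{8n}.
\]
\end{proposition}

\noindent Section~\ref{sec proof critic} contains the proof.

\subsection{Convergence of the Actor}

With an exact critic, a visit to $s$ would change $\theta_k(s,a)$ on average by $\beta_k$ times
$\frac{\lambda_k}{n}-\pi_k(a|s)(\lambda_k-\adv_k(s,a))$. Accordingly, we call the pair $(s,a)$ \emph{underplayed} at step $k$ if
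\[
\pi_k(a|s)\big(\lambda_k-\adv_k(s,a)\big)\le\frac{\lambda_k}{2n}.
\]
This happens when $\pi_k(a|s)$ is very small, and it also happens whenever $\adv_k(s,a)\ge\lambda_k$. We will use both cases.

\begin{lemma}[Two pathwise inequalities]\label{lem path}
Let Assumptions~\ref{assu timescales}--\ref{assu ergodic} hold, and put
\[
h\doteq\frac{\kappa\beta_t\lambda_t}{4n},\qquad C_1\doteq\frac{32n^2}{\kappa(1-\gamma)}.
\]
Then w.o.p.\ the following statements hold for all $s,a,i,j$.
\begin{enumerate}[(i)]
\item If $\sqrt t\le i\le j\le t$ and $(s,a)$ is underplayed at every step $k$ with $i<k<j$, then
\[
\theta_j(s,a)-\theta_i(s,a)\ge h(j-i)-1.
\]
\item If $t/2\le i\le j\le t$, then
\[
v_j(s)\ge v_i(s)-\lambda_t\big(1+C_1h(j-i)\big).
\]
\end{enumerate}
\end{lemma}

\noindent Section~\ref{sec proof path} contains the proof. A deterministic argument leads from this lemma to the main result.

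\begin{theorem}[Optimality of the actor]\label{thm actor}
Under Assumptions~\ref{assu timescales}--\ref{assu ergodic}, there is a constant $C$, depending only on $n$, $\gamma$, and $\kappa$, such that for every $N>0$ and all $t\ge1$,
\begin{equation}\label{eq main}
\Pr\Big(\norm{v_*-v_k}\le C\lambda_k\ \text{ for all }k\ge t/2\Big)\ge1-\fO(t^{-N}).
\end{equation}
In particular, let $2(1-\epsilon_\beta)<\epsilon_q<\min\{2(\epsilon_\beta-\epsilon_\alpha),\epsilon_\alpha\}$, let $\pi_*$ be any optimal policy, and draw $k$ uniformly from $\{\lceil t/2\rceil,\dots,t\}$. Then $J(\pi_{\theta_k};p_0)\ge J(\pi_*;p_0)-\fO(\lambda_k)$ with probability at least
\[
1-\fO\left(\frac1{t^{1-\epsilon_\beta-2\epsilon_\lambda}}+\frac{\log^2t}{t^{\epsilon_\beta-2\epsilon_\lambda}}+\frac1{t^{\epsilon_q-2\epsilon_\lambda}}\right).
\]
\end{theorem}

\noindent Section~\ref{sec proof actor} contains the proof. The second statement is the theorem of \citet{zhang2022}, here without the requirements that $\mu_\theta$ be Lipschitz continuous and $t_0$ be large. As in their work, $p_0$ is arbitrary and the optimal policy need not be unique. No constant depends on the smallest positive gap.

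In their bound, increasing $\epsilon_\lambda$ improves the suboptimality but worsens the exponent of the failure probability. By \eqref{eq main}, this trade-off is not needed. In particular, almost surely $\norm{v_*-v_k}\le C\lambda_k$ for all but finitely many $k$. Moreover, the proof uses Assumption~\ref{assu ergodic} only through $\mu_{min}>0$ and strong connectivity. It thus covers periodic chains, as well as behavior policies that depend on the whole history.

The new route also repairs a step. The original proof asserts that the mean update is positively aligned with the gradient of a regularized objective, and Appendix~\ref{sec example} shows that this can fail in an MDP with one state. That argument would have produced a constant in $\fO(\lambda_k)$ that does not involve the behavior policy. The original statement leaves this constant unspecified, and ours does involve $\kappa$.

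\section{Related Work}

The algorithm, the assumptions, and the second statement of Theorem~\ref{thm actor} are due to \citet{zhang2022}, whose analysis builds on the Lyapunov method of \citet{chen2021} and the auxiliary chains of \citet{zou2019}. We know of no other proof of their theorem.

Several of our ideas have clear precedents. Treating a tabular update as an asynchronous iteration with martingale noise, and shrinking a maximum norm bound in stages, goes back to \citet{tsitsiklis1994} and \citet{evendar2003}. \citet{konda1999} take the asynchronous view of actor critic, and error propagation in approximate value iteration is classical \citep{bertsekas1996}. For exact unregularized updates, \citet{agarwal2021} and \citet{laroche2021} prove asymptotic optimality from the monotonicity of all state values, the conservation of the sum of the logits, and the growth of logits with positive advantage. Lemma~\ref{lem path} is a quantitative and noisy counterpart of the first and third facts. That the KL term forces a nearly stationary logit to have advantage $\fO(\lambda_k)$ is the idea behind the log barrier theorem of \citet{agarwal2021}. For bandits, \citet{lattimore2026} also combines the conservation law with a high probability lower bound on the logits. What we add is a way to use the log barrier idea at a different time for each state, so that no stationary point is required, and a recentering of the logits by the gaps, which avoids losing a logarithmic factor.

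Other guarantees concern different algorithms. \citet{zhang2021} analyze on-policy REINFORCE with a log barrier whose weight decreases in phases. \citet{wang2025} study the mismatch for exact on-policy updates. \citet{hamza2026} obtain a last iterate sample complexity of $\tilde\fO(\epsilon^{-2})$ for a single loop off-policy actor critic. This is faster than the rate here, but their actor moves toward a policy iteration or natural gradient target in all states at once. \citet{singh2026} treat an actor critic whose logits are projected onto a box, and \citet{dai2026} prove high probability last iterate bounds for PPO-Clip with a fixed KL weight.

\section{Conclusion}

In this paper, we derived the global optimality of off-policy actor critic under state distribution mismatch from a count of visits and two pathwise inequalities. The proof explains why the mismatch is harmless for tabular policies. The state distribution only sets the speed at which each state is updated, and value iteration tolerates unequal speeds. We have not tried to optimize the constants or to enlarge the range of exponents.

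\appendix
\section{Proofs of Section~\ref{sec opac}}

A statement that holds w.o.p.\ is unaffected by finitely many values of $t$, so we take $t$ large when proving one.

\subsection{Proof of Lemma~\ref{lem visits}}\label{sec proof visits}

\begin{proof}
Let $p_{min}$ be the smallest positive transition probability, and put $\nu\doteq(\mu_{min}p_{min})^{|\fS|}$. Fix $(s,a)$. From any state, the transition graph has a path to $s$ with fewer than $|\fS|$ edges. So, given $\fF_i$, the pair $(s,a)$ is visited at one of the steps $i,\dots,i+|\fS|-1$ with probability at least $\nu$.

Any $m$ consecutive steps contain $M\doteq\lfloor m/|\fS|\rfloor$ disjoint groups of $|\fS|$ consecutive steps. Apply the Azuma--Hoeffding inequality to the indicators that these groups contain a visit, each centered by its conditional mean at the start of its group. Except with probability $2e^{-\nu^2M/8}$, there are at least $\nu M/2\ge\kappa m$ visits, where $\kappa\doteq\nu/(4|\fS|)$. A union bound over the pairs and the starting steps finishes the proof.
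\end{proof}

\subsection{Proof of Proposition~\ref{prop critic}}\label{sec proof critic}

\begin{proof}
Let $z_k\doteq q_k-q_{\pi_k}$ and $(Q_kz)(s,a)\doteq\sum_{s',a'}p(s'|s,a)\pi_k(a'|s')z(s',a')$, so that $\norm{Q_kz}\le\norm z$. Fix $(s,a)$ and let $I_k\doteq\ind_{(S_k,A_k)=(s,a)}$. We have $q_{\pi_k}=r+\gamma Q_kq_{\pi_k}$, and \eqref{eq bounded} gives $\norm{q_{\pi_{k+1}}-q_{\pi_k}}=\fO(\beta_k)$. Hence
\[
z_{k+1}(s,a)=z_k(s,a)+\alpha_kI_k\,(\gamma Q_kz_k-z_k)(s,a)+\alpha_k\xi_k+\fO(\beta_k),
\]
where $\xi_k\doteq I_k(\delta_k-\E[\delta_k\mid\fF_k,A_k])$ are bounded martingale differences. We work on the event of Lemma~\ref{lem visits} and on the events \eqref{eq azuma} for the sequences $\alpha_k\xi_k$ of all pairs.

Sum the recursion over a block $i\le k<i+m$ with $t/2\le i\le t-m$. Within the block, $\norm{z_k-z_i}=\fO(m\alpha_t)$, so replacing $z_k$ by $z_i$ in the second term costs $\fO(m^2\alpha_t^2)$ in total. The weight $w\doteq\sum_{k=i}^{i+m-1}\alpha_kI_k$ satisfies $\kappa m\alpha_t\le w\le2m\alpha_t\le1$. Therefore
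\[
|z_{i+m}(s,a)|\le(1-w)\norm{z_i}+\gamma w\norm{z_i}
+\fO\big(m^2\alpha_t^2+\alpha_t\sqrt m\log t+m\beta_t\big).
\]
Put $\eta\doteq(1-\gamma)\kappa m\alpha_t$. The last term divided by $\eta$ is $\fO(t^{-1/6}\log t+t^{\epsilon_\alpha-\epsilon_\beta})$, which is $o(\lambda_t)$ by \eqref{eq exponents}. Maximizing over $(s,a)$ gives
\[
\norm{z_{i+m}}\le(1-\eta)\norm{z_i}+\eta\cdot o(\lambda_t).
\]
Iterating over the $\lfloor t/(2m)\rfloor$ consecutive blocks that end at $t$ yields
$\norm{z_t}\le\fO(e^{-\eta\lfloor t/(2m)\rfloor})+o(\lambda_t)$. Since $\eta\lfloor t/(2m)\rfloor$ has order $t^{1-\epsilon_\alpha}$, the right side is $o(\lambda_t)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem path}}\label{sec proof path}

\begin{proof}
Given $\fF_k$, the increment \eqref{eq actor} has mean $\beta_k\ind_{S_k=s}\,g_k(s,a)$, where
\[
g_k(s,a)\doteq\pi_k(a|s)\Big(q_k(s,a)-\sum_b\pi_k(b|s)q_k(s,b)\Big)+\lambda_k\big(\tfrac1n-\pi_k(a|s)\big).
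\]
By Proposition~\ref{prop critic} and a union bound, w.o.p.\ all $k\ge\sqrt t$ and all $(s,a)$ satisfy
\begin{equation}\label{eq drift}
\Big|g_k(s,a)-\frac{\lambda_k}n+\pi_k(a|s)\big(\lambda_k-\adv_k(s,a)\big)\Big|
\le2\norm{q_k-q_{\pi_k}}\le\frac{\lambda_k}{4n}.
\end{equation}
Next consider the finitely many sequences
\[
\theta_{k+1}(s,a)-\theta_k(s,a)\qquad\text{and}\qquad
X_k(s)\doteq\big\langle\nabla v_{\pi_{\theta_k}}(s),\,\theta_{k+1}-\theta_k\big\rangle.
\]
Subtracting their means given $\fF_k$ leaves martingale differences of size $\fO(\beta_k)$. By \eqref{eq azuma} and \eqref{eq exponents}, w.o.p.\ the sums of these differences over all intervals within $[\sqrt t,t)$ are
\begin{equation}\label{eq noise}
\fO\bigg(\Big(\sum_{k\ge\sqrt t}\beta_k^2\Big)^{1/2}\log t\bigg)=\fO(t^{-1/8}\log t)=o(\lambda_t).
\end{equation}
We work on these events and on that of Lemma~\ref{lem visits}.

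(i) By \eqref{eq drift}, $g_k(s,a)\ge\lambda_k/(4n)$ whenever $(s,a)$ is underplayed. So each visit to $s$ strictly between $i$ and $j$ has mean increment at least $h/\kappa$, and the other steps in that range leave $\theta(s,a)$ unchanged. There are at least $\kappa(j-i-m)$ such visits. Accounting for step $i$ and for \eqref{eq noise}, we get
\[
\theta_j(s,a)-\theta_i(s,a)\ge h(j-i)-hm-\fO(\beta_i)-o(\lambda_t).
\]
The last three terms tend to $0$ as $t\to\infty$.

(ii) Fix $k\in[t/2,t]$ and put $u_a\doteq\pi_k(a|S_k)\adv_k(S_k,a)$. By \eqref{eq drift}, $|g_k(S_k,a)-u_a|\le2\lambda_k$, so
$u_a\,g_k(S_k,a)\ge u_a^2-2\lambda_k|u_a|\ge-\lambda_k^2$. Now \eqref{eq pg} gives
\[
\E[X_k(s)\mid\fF_k]=\beta_kG_{\theta_k}(s,S_k)\sum_au_a\,g_k(S_k,a)
\ge-\frac{n\beta_k\lambda_k^2}{1-\gamma}\ge-\frac{8n\beta_t\lambda_t^2}{1-\gamma}=-C_1h\lambda_t.
\]
By Taylor's theorem, $v_{k+1}(s)-v_k(s)=X_k(s)+\fO(\beta_k^2)$. Sum this over $i\le k<j$. The martingale part is $o(\lambda_t)$ by \eqref{eq noise}, and the remainders total $\fO(t\beta_t^2)=o(\lambda_t)$.
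\end{proof}

\subsection{Proof of Theorem~\ref{thm actor}}\label{sec proof actor}

\noindent\textbf{Proof Sketch.} Suppose that the suboptimality stays below $K\lambda_t$. Lemma~\ref{lem path}(i) then keeps each logit, suitably recentered, above $-\fO(\log K)$. The recentered logits of a state sum to zero, so they are also bounded above. An optimal action therefore cannot stay underplayed for more than $\fO(\log K)/h$ steps. When it is not underplayed, its state has suboptimality at most $(\gamma K+2)\lambda_t$, and by Lemma~\ref{lem path}(ii) only $\fO(\lambda_t\log K)$ is lost before this happens again. Thus $K$ improves to $\gamma K+\fO(\log K)$, and repetition brings it down to a constant.

\begin{proof}
Fix a large $t$ and a sample path on which both statements of Lemma~\ref{lem path} hold. Let $e_k\doteq\norm{v_*-v_k}$. For $\sqrt t\le T\le t$, define
\[
K_T\doteq1+\max_{T\le k\le t}\frac{e_k}{\lambda_t},\qquad D_T\doteq\log(2nK_T^2).
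\]
Values are bounded, so $K_T=\fO(1/\lambda_t)$ and $D_T=\fO(\log t)$. From the definitions and $0\le v_*-v_k\le e_k$,
\begin{equation}\label{eq gap}
\adv_k(s,a)+\Delta(s,a)=(v_*-v_k)(s)-\gamma\sum_{s'}p(s'|s,a)(v_*-v_k)(s')\in[-e_k,e_k].
\end{equation}

\medskip\noindent\emph{Step 1: a pair with a low logit is underplayed.} Define
\[
y_k(s,a)\doteq\pi_k(a|s)\Big(1+\frac{\Delta(s,a)}{\lambda_t}\Big),\qquad
x_k(s,a)\doteq\log y_k(s,a)-\frac1n\sum_b\log y_k(s,b).
\]
Then $\sum_ax_k(s,a)=0$. The increments \eqref{eq actor} sum to zero over $a$, so $\sum_a\theta_k(s,a)$ is constant in $k$. It follows that $x_k-\theta_k$ does not depend on $k$ and has norm $\fO(\log t)$. In particular, Lemma~\ref{lem path}(i) holds with $x$ in place of $\theta$.

Let $T\le k\le t$. Averaging \eqref{eq gap} under $\pi_k(\cdot|s)$ gives $\sum_b\pi_k(b|s)\Delta(s,b)\le e_k$. Hence $y_k(s,b)\le K_T$ for every $b$, and so $y_k(s,a)\le K_Te^{x_k(s,a)}$. Using \eqref{eq gap} again and $\lambda_t\le\lambda_k$, we obtain
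\begin{align*}
\pi_k(a|s)\big(\lambda_k-\adv_k(s,a)\big)
&\le\pi_k(a|s)\big(\lambda_k+e_k+\Delta(s,a)\big)\\
&\le\lambda_kK_T\,y_k(s,a)\le\lambda_kK_T^2\,e^{x_k(s,a)}.
\end{align*}
Thus $(s,a)$ is underplayed at step $k$ whenever $x_k(s,a)\le-D_T$.

\medskip\noindent\emph{Step 2: the logits are confined.} Fix $(s,a)$ and $T\le j\le t$. Let $i$ be the last step in $[T,j]$ with $x_i(s,a)>-D_T$, or let $i=T$ if there is none. By Step~1, Lemma~\ref{lem path}(i) applies from $i$ to $j$, and it gives
\begin{equation}\label{eq barrier}
x_j(s,a)\ge\min\big\{-D_T,\ x_T(s,a)+h(j-T)\big\}-1.
\end{equation}
We use this twice. For $T=\lceil\sqrt t\,\rceil$, \eqref{eq bounded} gives $\norm{x_T}=\fO(t^{(1-\epsilon_\beta)/2})$. So \eqref{eq barrier} shows that
\[
x_j(s,a)\ge-\fO\big(t^{(1-\epsilon_\beta)/2}\big)\qquad\text{for all }\sqrt t\le j\le t.
\]
Now put $\ell\doteq\lceil t/\log^2t\rceil$. The product $h\ell$ has order $t^{1-\epsilon_\beta-\epsilon_\lambda}/\log^2t$, which outgrows $t^{(1-\epsilon_\beta)/2}$ because $\epsilon_\lambda<(1-\epsilon_\beta)/2$. Hence $x_T(s,a)+h\ell\ge0$ for every $T\in[\sqrt t,t]$. Applying \eqref{eq barrier} again, and then $\sum_ax_j(s,a)=0$, we find that for every such $T$,
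\begin{equation}\label{eq box}
-(D_T+1)\le x_j(s,a)\le(n-1)(D_T+1)\qquad\text{for all }T+\ell\le j\le t.
\end{equation}

\medskip\noindent\emph{Step 3: the suboptimality contracts.} Let $T\ge t/2$ and $T+2\ell\le j\le t$. Put
\[
L\doteq\big\lceil\big(n(D_T+1)+2\big)/h\big\rceil.
\]
Then $hL\le n(D_T+1)+3=\fO(\log t)$, so $L\le\ell$. Fix a state $s$ and an action $a$ with $\Delta(s,a)=0$. By \eqref{eq box},
\[
x_j(s,a)-x_{j-L}(s,a)\le n(D_T+1)<hL-1.
\]
By Lemma~\ref{lem path}(i), there is therefore a step $k\in(j-L,j)$ at which $(s,a)$ is not underplayed. At that step $\adv_k(s,a)<\lambda_k\le2\lambda_t$, and the identity in \eqref{eq gap} gives
\[
(v_*-v_k)(s)\le2\lambda_t+\gamma e_k\le(2+\gamma K_T)\lambda_t.
\]
Lemma~\ref{lem path}(ii) carries this bound from $k$ to $j$:
\[
(v_*-v_j)(s)\le(\gamma K_T+3+C_1hL)\lambda_t.
\]
Maximizing over $s$ and $j$, we arrive at
\begin{equation}\label{eq contraction}
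K_{T+2\ell}\le\gamma K_T+4+C_1\big(n\log(2nK_T^2)+n+3\big)\le\frac{1+\gamma}2K_T+C_2.
\end{equation}
Here $C_2>0$ depends only on $n,\gamma,\kappa$, and it exists because the logarithm grows sublinearly.

\medskip\noindent\emph{Step 4: iteration.} Starting from $T=\lceil t/2\rceil$, we can apply \eqref{eq contraction} $\lfloor\frac15\log^2t\rfloor$ times without passing $t$. As $K_T$ is nonincreasing in $T$,
\[
K_t\le\Big(\frac{1+\gamma}2\Big)^{\lfloor\frac15\log^2t\rfloor}\fO(1/\lambda_t)+\frac{2C_2}{1-\gamma}\le1+C,
\qquad C\doteq\frac{2C_2}{1-\gamma}.
\]
We have shown that $e_t\le C\lambda_t$ w.o.p. In other words, $\Pr(e_k>C\lambda_k)=\fO(k^{-N-1})$ for $k\ge1$ and every $N>0$. Summing over $k\ge t/2$ proves \eqref{eq main}.

For the second statement, note that $J(\pi_*;p_0)-J(\pi_k;p_0)\le e_k$ and that the event in \eqref{eq main} covers every possible draw of $k$. It remains to take $N=1$ and use $t^{-1}\le t^{-(1-\epsilon_\beta-2\epsilon_\lambda)}$.
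\end{proof}

\section{The Alignment Inequality in the Original Proof}\label{sec example}

Nothing above depends on this appendix. \citet{zhang2022} work with the objective
\[
J_{\lambda_t}(\theta)\doteq J(\pi_\theta;p_0')-\frac{\lambda_t}{|\fS|}\sum_s\KL\big(\fU_\fA\,\|\,\pi_\theta(\cdot|s)\big),
\]
where $p_0'$ has full support. Their lemma ``Bound of $M_{11}$'' asserts that the inner product of $\nabla J_{\lambda_t}$ with the mean actor update, taken with an exact critic and the stationary state distribution, is at least a positive multiple of $\norm{\nabla J_{\lambda_t}}_2^2$. Its proof discards a cross term in the case where that term is negative.

The inner product can in fact be negative. Take one state, two actions with rewards $1$ and $0$, and $\gamma\in(0,1)$. Let $\sigma$ be the probability of the first action, whose advantage is then $1-\sigma$. The mean update direction and the gradient are multiples of $(1,-1)$, with respective coefficients
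\[
f(\sigma)\doteq\sigma(1-\sigma)+\lambda_t\big(\tfrac12-\sigma\big)
\qquad\text{and}\qquad
f(\sigma)+\frac{\gamma}{1-\gamma}\,\sigma(1-\sigma).
\]
The function $f$ decreases strictly on $[\frac12,1]$, and $f(\frac12)>0>f(1)$. Just to the right of its root, the first coefficient is negative and the second is positive.

\end{document}
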